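# A Short Proof that Self-Training Denoises Pseudolabels under Expansion

Claude

*Autonomous unpublished manuscript*

## Abstract

Wei, Shen, Chen and Ma proved that, on data satisfying expansion and separation, fitting pseudolabels under a consistency penalty can correct the pseudolabeler's mistakes. We give a short proof of their theorem with the same assumptions, objective and constants. The proof applies expansion to a single set and then bounds the training loss pointwise. It also gives more than the original statement. The bound holds for the adversarially robust error, and the same minimizer satisfies a second bound with no term for the pseudolabeler's error. We prove their guarantee for unsupervised learning by a similarly short argument.

## 1 Introduction

A student trained on a teacher's predictions is often more accurate than the teacher. Wei et al. (2021), cited below as [WSCM], explain this by *expansion*: within each class, a small set has a neighborhood at least $c$ times as probable as itself. Their student $\widehat G$ minimizes a weighted sum of its disagreement with a pseudolabeler $G_{\rm pl}$ and its inconsistency under input transformations. Their main theorem [WSCM, Theorem 4.3] states that

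$$\mathrm{Err}(\widehat G)\le \frac{2}{c-1}\,\mathrm{Err}(G_{\rm pl})+\frac{2c}{c-1}\,\mu, \tag{1.1}$$

where $\mu$ bounds the inconsistency of the true labels.

The original proof passes through seven intermediate statements [WSCM, A.2–A.8]. It introduces an additive notion of expansion and uses it, through an argument by contradiction, to bound the error of students whose loss is small. It then converts multiplicative expansion into a one-parameter family of additive conditions and tunes the parameter to each student and class. Students whose loss is large are treated separately.

This paper shows that these steps can be avoided. Let $A$ be the set where the student is wrong or inconsistent. Every point of $A$ is penalized by the objective, except possibly those in the set $V$ where the student is consistently wrong and the teacher is wrong too. All same-class neighbors of $V$ lie in $A$, so by expansion $V$ is at most a $1/c$ fraction of $A$. Integrating the loss gives (1.1).

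Our contributions are: 1) a proof of (1.1) that needs no auxiliary notion of expansion, no tuned parameter and no distinction between small and large loss; 2) two strengthenings that come from the same computation, namely a bound on the robust error and the bound $2c\mu/(c-3)$; and 3) a short proof of the unsupervised guarantee [WSCM, Theorem 3.6]. No proof below relies on an outside result. A reader interested only in (1.1) can skip Section 3.2.

### 1.1 Additional related work

The setting and both objectives are from [WSCM]. So are the set $V$ and the observation that its mistakes spread to its neighbors (their Lemma A.3 and Claim A.5), as well as the matching of labels to classes by majority (their Lemmas B.4 and B.5). Our change to the denoising argument is to compare $V$ with the student's own robust error set $A$ and to bound the loss pointwise. Expansion was used earlier by Balcan et al. (2004) to analyze co-training. Splitting robust error into misclassification and instability is standard; see Zhang et al. (2019).

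Several later papers extend the denoising theorem. Duan et al. (2022) follow the original proof for a different regularizer. Rangwani et al. (2022) treat cost-sensitive errors and overlapping classes through an analogue of [WSCM, Lemma A.8], with twice the coefficient on the consistency term. Lang et al. (2024) prove a different correction bound for students of sufficiently small loss, and extend the result of [WSCM] to average-case robustness. These works aim at generality, and we know of no earlier proof of (1.1) as short as the one here.

Cai et al. (2021) already obtain a bound proportional to $\mu$ with no additive term for the teacher's error. They replace the penalty by a hard consistency constraint and, in the multiplicative case, assume expansion for all sets of conditional mass up to $1/2$. In return they allow any $c>1$ and much weaker teachers. They also report a refinement by Wei et al. that weakens the dependence on the teacher through iterated training. Our bound $2c\mu/(c-3)$ concerns one round of training with the original objective and assumptions. Inequality (3.2) below is a class-conditional relative of their lemma on the "minority set".

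## 2 Preliminaries and notation

Let $P$ be a distribution on $\mathcal X$ and let $G^\star:\mathcal X\to[K]$ be the ground truth. Write $\mathcal C_i=\{G^\star=i\}$ and $P_i=P(\,\cdot\mid\mathcal C_i)$. *Averaging over classes* means summing with the weights $P(\mathcal C_i)>0$. As in [WSCM], all sets that occur are taken to be measurable. For classifiers $G,G':\mathcal X\to[K]$, put
$$L_{0\text{-}1}(G,G')=P(G\ne G'),\qquad \mathrm{Err}(G)=P(G\ne G^\star).$$

Each input $x$ has a set $\mathcal B(x)\subseteq\mathcal X$ of transformed versions. In [WSCM] these are small perturbations of augmentations of $x$; here they may be arbitrary. Points $x,x'$ are *neighbors* if $\mathcal B(x)\cap\mathcal B(x')\neq\emptyset$, and $\mathcal N(S)$ is the set of all neighbors of points of $S$.

**Stability.** Given a classifier $G$, call $x$ *stable* if $G(z)=G(x)$ for all $z\in\mathcal B(x)$. Define
$$U=\{x: x\text{ is not stable}\},\qquad A=\{G\ne G^\star\}\cup U.$$
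The *consistency loss* is $R_{\mathcal B}(G)=P(U)$. The *robust error* is $\mathrm{Err}_{\mathcal B}(G)=P(A)\ge\mathrm{Err}(G)$. We use only one property of stability:
$$\text{if } x \text{ and } x' \text{ are stable neighbors, then } G(x)=G(x'). \tag{2.1}$$
Indeed, both labels equal $G(z)$ for any $z\in\mathcal B(x)\cap\mathcal B(x')$.

## 3 Expansion and its consequences for unsupervised learning

We first recall the conditions on the data, and then treat the case in which no pseudolabels are available.

### 3.1 Expansion and separation

**Definition 3.1** (expansion). $P$ has *$(a,c)$-expansion* if, for every class $i$ and every $S\subseteq\mathcal X$ with $P_i(S)\le a$,
$$P_i(\mathcal N(S))\ge\min\{cP_i(S),1\}.$$

**Assumption 3.2** (separation). $R_{\mathcal B}(G^\star)\le\mu$.

### 3.2 Population guarantees without labels

Without labels, error is measured up to a permutation $\pi$ of $[K]$:
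$$\mathrm{Err}_{\rm unsup}(G)=\min_\pi P(\pi\circ G\ne G^\star).$$
For $c>1$, let $\kappa=\max\{\frac{c}{c-1},2\}$ and $\lambda=\max\{\frac{2}{c-1},2\}$. With $b=\min\{c,2\}$, these satisfy $\kappa=\frac b{b-1}\le\frac2{b-1}=\lambda$. The objective is
$$\min_G\ R_{\mathcal B}(G)\quad\text{subject to}\quad \min_j P(G=j)>\lambda R_{\mathcal B}(G). \tag{3.1}$$

**Lemma 3.3.** Let $P$ have $(1/2,c)$-expansion with $c>1$. If $P(G=j)>\kappa R_{\mathcal B}(G)$ for every $j$, then $\mathrm{Err}_{\rm unsup}(G)\le\kappa R_{\mathcal B}(G)$.

**Theorem 3.4** ([WSCM, Theorem 3.6]). Let $P$ have $(1/2,c)$-expansion with $c>1$, and let Assumption 3.2 hold with $\min_iP(\mathcal C_i)>\lambda\mu$. Then every minimizer $\widehat G$ of (3.1) has $\mathrm{Err}_{\rm unsup}(\widehat G)\le\kappa\mu$.

*Proof of Lemma 3.3.* For every class $i$ and every set of labels $J$,
$$P_i(G\in J)\le\tfrac12\quad\Longrightarrow\quad P_i(G\in J)\le\kappa P_i(U). \tag{3.2}$$
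To see this, let $W=\{G\in J\}\setminus U$. By (2.1), $\mathcal N(W)\subseteq W\cup U$. Since $P_i(W)\le1/2$, expansion gives $bP_i(W)\le P_i(W)+P_i(U)$. Hence $P_i(G\in J)\le P_i(W)+P_i(U)\le\frac b{b-1}P_i(U)$.

By hypothesis, each label $j$ has a class $\pi(j)$ with $P_{\pi(j)}(G=j)>\kappa P_{\pi(j)}(U)$. Then $P_{\pi(j)}(G=j)>1/2$ by (3.2). A class has at most one majority label, so $\pi$ is a permutation. Now (3.2) with $J=[K]\setminus\{j\}$ gives $P_{\pi(j)}(G\ne j)\le\kappa P_{\pi(j)}(U)$. Average over classes. ∎

*Proof of Theorem 3.4.* The classifier $G^\star$ is feasible, so $R_{\mathcal B}(\widehat G)\le\mu$. Since $\widehat G$ is feasible and $\lambda\ge\kappa$, Lemma 3.3 applies to it. ∎

## 4 Denoising pseudolabels

Fix a pseudolabeler $G_{\rm pl}:\mathcal X\to[K]$, and let $M=\{G_{\rm pl}\ne G^\star\}$ be its set of mistakes. The following assumption and objective are exactly those of [WSCM, Section 4].

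**Assumption 4.1.** The number $\bar a=\max_iP_i(M)$ is less than $1/3$, and $P$ has $(\bar a,\bar c)$-expansion for some $\bar c>3$. Set $c=\min\{1/\bar a,\bar c\}$, so that $c>3$.

The student minimizes
$$\mathcal L(G)=\frac{c+1}{c-1}\,L_{0\text{-}1}(G,G_{\rm pl})+\frac{2c}{c-1}\,R_{\mathcal B}(G)-\mathrm{Err}(G_{\rm pl}). \tag{4.1}$$

The next lemma strengthens [WSCM, Lemma 4.2], which states that $\mathcal L(G)\ge\mathrm{Err}(G)$.

**Lemma 4.2.** Under Assumption 4.1, every classifier $G$, with robust error set $A$, satisfies
$$\mathcal L(G)\ge P(A)+\frac{2}{c-1}\,P(M\setminus A).$$

**Theorem 4.3.** Under Assumptions 3.2 and 4.1, every minimizer $\widehat G$ of (4.1) satisfies
$$\mathrm{Err}(\widehat G)\le\mathrm{Err}_{\mathcal B}(\widehat G)\le\min\left\{\frac{2}{c-1}\,\mathrm{Err}(G_{\rm pl})+\frac{2c}{c-1}\,\mu,\ \ \frac{2c}{c-3}\,\mu\right\}.$$

The first bound on $\mathrm{Err}(\widehat G)$ is [WSCM, Theorem 4.3]. It is a weighted average of $\mathrm{Err}(G_{\rm pl})$ and the second bound, with weights $\frac2{c-1}$ and $\frac{c-3}{c-1}$. So whenever the first bound certifies that the student beats the teacher, the second is smaller still. In particular, if $\mu=0$, the student has error zero.

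### 4.1 Proof of Theorem 4.3

*Proof of Lemma 4.2.* Let $V=(A\cap M)\setminus U$ be the set of stable points at which both $G$ and $G_{\rm pl}$ are wrong.

**Step 1: expand $V$.** Let $x'\in\mathcal C_i$ be a neighbor of some $x\in V\cap\mathcal C_i$. Either $x'$ is unstable, or $G(x')=G(x)\ne i$ by (2.1). In both cases $x'\in A$. Since $P_i(V)\le\bar a\le1/c$, expansion gives
$$P_i(A)\ge P_i(\mathcal N(V\cap\mathcal C_i))\ge\min\{\bar cP_i(V),1\}\ge cP_i(V).$$
Averaging over classes, we get $P(A)\ge cP(V)$.

**Step 2: integrate the loss.** By (4.1), $(c-1)\mathcal L(G)$ is the expectation of
$$\ell=(c+1)\,\mathbf 1_{\{G\ne G_{\rm pl}\}}+2c\,\mathbf 1_U-(c-1)\,\mathbf 1_M.$$

- On $V$, as everywhere, $\ell\ge-(c-1)$.
- On $A\setminus V$, we have $\ell\ge c+1$. An unstable point has $\ell\ge2c-(c-1)$. At a stable point, $G$ is wrong and $G_{\rm pl}$ is right, so $\ell=c+1$.
- Outside $A$, points are stable and $G=G^\star$, so $\ell=2\cdot\mathbf 1_M$.

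Therefore
$$(c-1)\mathcal L(G)\ \ge\ (c+1)P(A)-2cP(V)+2P(M\setminus A)\ \ge\ (c-1)P(A)+2P(M\setminus A),$$
where the last inequality is Step 1. ∎

*Proof of Theorem 4.3.* By minimality and separation,
$$(c-1)\mathcal L(\widehat G)\le(c-1)\mathcal L(G^\star)\le2P(M)+2c\mu.$$
Lemma 4.2, applied to $\widehat G$, turns this into
$$(c-1)P(A)\le2P(M\cap A)+2c\mu.$$
Bounding $P(M\cap A)$ by $P(M)$ gives the first bound, and bounding it by $P(A)$ gives the second. ∎

Minimality was used only through $\mathcal L(\widehat G)\le\mathcal L(G^\star)$. The theorem therefore also holds for minimizers over any hypothesis class that contains $G^\star$.

## 5 Conclusion

The denoising theorem rests on one inequality: the stable mistakes that a student shares with its teacher make up at most a $1/c$ fraction of its robust error. The weights in the objective are large enough for the rest of that error to pay for them.

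Our results concern population objectives. The finite-sample guarantees in [WSCM] follow by inserting margin-based generalization bounds into their Lemmas 4.2 and B.7. We have not reproved those generalization bounds, but our Lemmas 4.2 and 3.3 imply those two lemmas and can replace them directly.

## References

M.-F. Balcan, A. Blum and K. Yang. Co-training and expansion: Towards bridging theory and practice. *NIPS*, 2004.

T. Cai, R. Gao, J. D. Lee and Q. Lei. A theory of label propagation for subpopulation shift. *ICML*, 2021. arXiv:2102.11203.

Y. Duan et al. MutexMatch: Semi-supervised learning with mutex-based consistency regularization. arXiv:2203.14316, 2022.

H. Lang, D. Sontag and A. Vijayaraghavan. Theoretical analysis of weak-to-strong generalization. *NeurIPS*, 2024. arXiv:2405.16043.

H. Rangwani, S. Ramasubramanian, S. Takemori, T. Kato, Y. Umeda and R. V. Babu. Cost-sensitive self-training for optimizing non-decomposable metrics. *NeurIPS*, 2022. arXiv:2304.14738.

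[WSCM] C. Wei, K. Shen, Y. Chen and T. Ma. Theoretical analysis of self-training with deep networks on unlabeled data. *ICLR*, 2021. arXiv:2010.03622.

H. Zhang, Y. Yu, J. Jiao, E. P. Xing, L. El Ghaoui and M. I. Jordan. Theoretically principled trade-off between robustness and accuracy. *ICML*, 2019.

## Appendix A: Proofs under relaxed expansion

On the way to their main results, [WSCM] prove two theorems under weaker forms of expansion. Nothing above uses them. We include short proofs to show that this extra generality is not lost. Write
$$\mathcal N^\star(S)=\bigcup_i\big(\mathcal N(S\cap\mathcal C_i)\cap\mathcal C_i\big)$$
for the same-class neighborhood of $S$.

### A.1 Pseudolabeling with additive expansion

**Theorem A.1** ([WSCM, Theorem A.2]). Suppose that every $S\subseteq M$ with $P(S)>q$ satisfies $P(\mathcal N^\star(S)\setminus M)>P(S)+\alpha$. Let $D=\{G\ne G_{\rm pl}\}$. If $P(D\cup U)\le P(M)+\alpha$, then
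$$\mathrm{Err}(G)\le2\big(q+R_{\mathcal B}(G)\big)+P(D)-P(M).$$

*Proof.* Let $V=(A\cap M)\setminus U$. As in Step 1, (2.1) gives $\mathcal N^\star(V)\subseteq A$. The disjoint sets $A\setminus M$ and $M\setminus V$ lie in $D\cup U$, because at their stable points exactly one of $G$ and $G_{\rm pl}$ is correct. Thus
$$P(\mathcal N^\star(V)\setminus M)\le P(D\cup U)-P(M\setminus V)\le P(V)+\alpha,$$
which forces $P(V)\le q$. The set $E=\{G\ne G^\star\}$ satisfies $E\triangle M\subseteq D$ and $E\cap M\subseteq V\cup U$. Hence
$$P(E)+P(M)=P(E\triangle M)+2P(E\cap M)\le P(D)+2\big(q+P(U)\big).\qquad∎$$

### A.2 Unsupervised learning with constant expansion

**Theorem A.2** ([WSCM, Theorem B.2]). Suppose that $P(\mathcal N^\star(S)\setminus S)\ge\min\{\xi,P(S)\}$ whenever $P(S)\ge q$ and $P_i(S)\le1/2$ for all $i$. Let $t=\max\{q,R_{\mathcal B}(G)\}$. If $R_{\mathcal B}(G)<\xi$ and $P(G=j)>2t$ for all $j$, then
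$$\mathrm{Err}_{\rm unsup}(G)\le t+R_{\mathcal B}(G).$$

*Proof.* Consider sets of the form $S=\{x\notin U:G(x)\in J_{G^\star(x)}\}$, where $J_1,\dots,J_K\subseteq[K]$. By (2.1), $\mathcal N^\star(S)\setminus S\subseteq U$. If $P_i(S)\le1/2$ for all $i$, then either $P(S)<q$ or $\min\{\xi,P(S)\}\le P(U)<\xi$. In both cases $P(S)\le t$.

The set $\{G=j\}\setminus U$ has this form and has probability greater than $t$. So it fills more than half of some class $\pi(j)$, and $\pi$ is a permutation as before. The set $\{\pi\circ G\ne G^\star\}\setminus U$ also has this form, and it fills less than half of every class. Its probability is therefore at most $t$. Adding $P(U)$ gives the claim. ∎
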